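# Arbitrary Limits for the Annealed Inertial Newton Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial Newton algorithm of Castera, Bolte, Févotte and Pauwels approaches critical points of tame losses when its iterates are bounded and its stepsizes are $o(1/\log k)$. We show that slower, annealing-type stepsizes cannot turn this into a guarantee of global optimality. In dimension at least three, take a continuous loss that is quadratic at infinity and finitely many damping pairs $(\alpha,\beta)$ with $\alpha\beta\neq1$. Assign a different target point to each pair. We construct one tame loss, uniformly as close as desired to the given one, on which each pair drives the iterates to its own target, in probability and from every initialization. The noise is additive with identity covariance: it is Gaussian, or a bounded finite-sum approximation of a Gaussian.

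## 1 Introduction

The inertial Newton algorithm INDIAN [5], later renamed INNA, combines viscous damping $\alpha$ with Hessian-driven damping $\beta$. For tame losses and stepsizes $\gamma_k=o(1/\log k)$, its bounded runs accumulate only at critical points. The authors of [5] describe the damping as a way of reaching flat valleys, and suggest that tuning $(\alpha,\beta)$ may act as a regularizer. It is thus natural to ask for a guarantee on which critical point is reached.

There is an obvious candidate. With isotropic noise, $c/\log k$ is the schedule of simulated annealing [10]. For large $c$, the diffusions behind SGD and the heavy ball find global minimizers [6, 14]. This guarantee is robust: changing the loss by at most $\varepsilon$ leaves the limit $2\varepsilon$-optimal.

We show that it fails for INDIAN whenever $\alpha\beta\ne1$. After an arbitrarily small change of the loss, the algorithm goes to any point we choose, even if it starts at a global minimizer. Different hyperparameters can be sent to unrelated points of the same landscape.

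**Related work.** Castera [4] studies saddle avoidance for the inertial Newton method, and J. Li [12] studies attraction to non-minimizers for nonsmooth stochastic subgradient methods. Azizian et al. [3] describe the long-run law of SGD, which can favor non-global minima when the noise depends on the position. Wang et al. [15] show that ordinary momentum leaves the implicit bias of small-step SGD unchanged, and H. Li [11] compares first exits for momentum SGD. Closest to our question, Gadat, Panloup and Pellegrini [9] bound the quasi-potential of another diffusion with memory, and give conditions for it to select the global minimum. To our knowledge, no earlier result prescribes the limit of an annealed inertial method under additive isotropic noise.

**Setting.** For a smooth loss $\mathcal L:\mathbb R^P\to\mathbb R$, the algorithm observes $\nabla\mathcal L(\theta_k)+\xi_k$, where the $\xi_k$ are i.i.d. Their law is indexed by $q\in\{1,2,\dots\}\cup\{\infty\}$:

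- for $q=\infty$, $\xi_k$ is standard Gaussian;
- for $q<\infty$, $\xi_k$ is $q^{-1/2}$ times a sum of $q$ independent uniform vectors of $\{-1,1\}^P$.

The second case is uniform sampling from a finite sum of losses $\mathcal L(\theta)+\langle\zeta_n,\theta\rangle$.

**INDIAN algorithm.** In the variable $p_k=(\frac1\beta-\alpha)\theta_k-\frac1\beta\psi_k$, and with $\kappa=\alpha\beta-1$, the iteration of [5] reads

$$
\text{(INDIAN)}\quad\begin{cases}\theta_{k+1}=\theta_k+\gamma_k\big(p_k-\beta(\nabla\mathcal L(\theta_k)+\xi_k)\big),\\ p_{k+1}=p_k+\gamma_k\big(-\alpha p_k+\kappa(\nabla\mathcal L(\theta_k)+\xi_k)\big).\end{cases}\tag{1}
$$

We call $X_k=(\theta_k,p_k)$ the state. Step $k$ takes $\gamma_k$ units of time.

## 2 Theoretical limits of INDIAN for tame losses

We consider stepsizes at or above the border of the regime treated in [5].

**Assumption 1 (Slow cooling with constant $c>0$).** *The sequence $\gamma_k$ is nonincreasing and tends to $0$, with $\gamma_{2k}/\gamma_k\to1$ and $\liminf_k\gamma_k\log k\ge c$.*

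Examples are $C/\log(k+2)$ with $C\ge c$, and $1/\sqrt{\log(k+2)}$.

**Theorem 1 (The hyperparameters can select any prescribed points).** *Let $P\ge3$, and let $\mathcal J:\mathbb R^P\to\mathbb R$ be continuous and equal to $|\theta|^2/2$ outside a ball. Fix:*

- *distinct pairs $(\alpha_i,\beta_i)$ of positive numbers with $\alpha_i\beta_i\ne1$, for $i=1,\dots,m$;*
- *distinct points $\theta_1^*,\dots,\theta_m^*\in\mathbb R^P$;*
- *numbers $\varepsilon,c>0$ and a compact interval $I\subset(0,\infty)$ of positive length.*

*There are an integer $q_0$ and a semi-algebraic $C^2$ loss $\mathcal L$ with*
$$\sup|\mathcal L-\mathcal J|\le\varepsilon,\qquad\nabla\mathcal L(\theta_i^*)=0,\qquad\nabla^2\mathcal L(\theta_i^*)=\lambda_i\,\mathrm{Id},\quad\lambda_i\in I,$$
*such that the following holds for every $i$. Run (1) with $(\alpha_i,\beta_i)$, any initial condition, any $q_0\le q\le\infty$, and any stepsizes satisfying Assumption 1. Then:*

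*(i) $\theta_k\to\theta_i^*$ in probability.*

*(ii) If the stepsizes are replaced by $(k+1)^{-1/2}$ for $k\ge K$, the probability that $\theta_k\to\theta_i^*$ tends to $1$ as $K\to\infty$.*

**Remarks.** (a) [Proof sketch] We dig a shallow pit at each target. The pits are shaped so that pair $i$ finds pit $i$ the hardest to leave. We then lay a long closed track through the rest of the landscape and cover it with tiny asymmetric teeth. When $\alpha\beta\neq1$, the teeth turn noise into one-way motion, uphill as well as downhill. The track brings the iterates near every pit, so the heights of $\mathcal J$ become irrelevant.

(b) [Value and flatness] The targets may maximize $\mathcal J$ over a given ball, and their Hessians may be arbitrarily large. For $q<\infty$ the iterates are bounded, and (ii) falls under the hypotheses of the convergence theorem of [5].

(c) [The case $\alpha\beta=1$] If $\kappa=0$ and $p_0=0$, then (1) is SGD with stepsizes $\beta\gamma_k$, the classical annealing situation. Two such pairs generate the same process after rescaling the schedule. Hence the hypothesis $\alpha_i\beta_i\ne1$ cannot be dropped.

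(d) [Scope] The loss $\mathcal L$ has many small local minima, and it is close to $\mathcal J$ in value, not in gradient. We make no claim for $P\le2$, or for stepsizes that decay polynomially from the first iteration.

(e) [Borrowed ideas] The probabilistic argument follows Freidlin and Wentzell [8]. Rectifying noise with asymmetric teeth is the ratchet effect of statistical physics [13]. Gaining height along a long and nearly flat curve goes back to Whitney [16]. Lemma 2 uses the dual problem of semi-discrete transport [2].

## 3 Construction of the loss

**Controls and energy.** Replacing the noise by a control $u$, and writing $g=\nabla\mathcal L(\theta)$, gives

$$\dot\theta=p-\beta(g+u),\qquad\dot p=-\alpha p+\kappa(g+u).\tag{2}$$

The *action* of $u$ is $\frac12\int|u|^2$. The *free flow* is the case $u=0$. Any Lipschitz path $\theta(t)$ can be realized, by taking

$$\dot p=-(p+\kappa\dot\theta)/\beta,\qquad u=(p-\dot\theta)/\beta-g.\tag{3}$$

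We use two consequences of (3).

- *Holding.* If $\theta$ is kept at a critical point, $p$ decays exponentially, with total action $O(|p(0)|^2)$.
- *Steering.* Two states within $r$ of an equilibrium can be joined in unit time with $|u|=O(r)$. Indeed, $\theta=z+\beta\dot z$, $p=-\kappa\dot z$ solves (3) for every smooth $z$. Since $\kappa\neq0$, a cubic $z$ can match both states.

Set $\mu=\min(\alpha,1/\beta)$. The next lemma concerns an energy of the type introduced in [1].

**Lemma 1.** *Let $W=2\mu\mathcal L(\theta)+\mu|p|^2/|\kappa|$, and set*
$$v=2(p/\beta-g),\quad Q=\frac{2|p|^2}{\beta^2\kappa}\quad\text{if }\kappa>0,$$
$$v=-2\alpha(\beta g+p),\quad Q=\frac{2\alpha\beta}{|\kappa|}\,|\kappa g+\alpha p|^2\quad\text{if }\kappa<0.$$
*There is $c_1=c_1(\alpha,\beta)>0$ such that, along (2),*

$$\tfrac12|u|^2=\dot W+\tfrac12|u-v|^2+Q,\qquad\dot W\le|u|^2-c_1(|g|^2+|p|^2).\tag{4}$$

*Proof.* In both cases, differentiation gives $\dot W=\langle u,v\rangle-\frac12|v|^2-Q$. This is the identity, and it implies $\dot W\le|u|^2-\frac14|v|^2-Q$. The quadratic form $\frac14|v|^2+Q$ vanishes only at $g=p=0$. ∎

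**Pits.** For the loss $\lambda|\theta|^2/2$, system (2) is linear and stable. The transfer function from $u$ to $\theta$ is $-(\beta s+1)/(s^2+(\alpha+\beta\lambda)s+\lambda)$. Its impulse response has squared $L^2$ norm

$$V(\lambda)=\frac{1+\beta^2\lambda}{2\lambda(\alpha+\beta\lambda)}.$$

By Cauchy–Schwarz and its equality case, the infimum of the action needed to go from rest at $0$ to $|\theta|=R$ is

$$\frac{R^2}{2V(\lambda)}=\frac{\lambda R^2}{2}\,\tau(\lambda),\qquad\tau(\lambda)=\frac{2(\alpha+\beta\lambda)}{1+\beta^2\lambda}.\tag{5}$$

It is approached by bounded controls on finite intervals. Write $\tau_i$ for the function $\tau$ of pair $i$.

**Lemma 2.** *There are $\lambda_j\in I$ and $D_j>0$ such that the numbers $a_{ij}=D_j\tau_i(\lambda_j)$ satisfy $a_{ij}<a_{ii}$ whenever $j\neq i$.*

Put $R_j=\sqrt{2D_j/\lambda_j}$, and call the closed ball $\bar B(\theta_j^*,R_j)$ *pit $j$*. Multiply all the $D_j$ by a small common factor. Then $a_{ii}<c$, and there are an open ball $B$ centered at $0$ and a smooth function $\mathcal L_0$ such that:

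- $|\mathcal L_0-\mathcal J|\le\varepsilon/2$;
- $\mathcal L_0=|\theta|^2/2$ outside a compact subset of $B$;
- $\mathcal L_0=\text{const}+\lambda_j|\theta-\theta_j^*|^2/2$ on each of the disjoint balls $B(\theta_j^*,2R_j)\subset B$.

We surround each pit by a thin lip, so that reaching its rim is enough to escape. Take $\varphi\in C_c^\infty(0,2)$ with $\varphi'(1)=-1$, and set

$$\mathcal L_1(\theta)=\mathcal L_0(\theta)+\eta H\sum_j\varphi\Big(\frac{|\theta-\theta_j^*|-R_j}{\eta}\Big).$$

The constant $H$ is fixed in Appendix A.4, independently of the small parameter $\eta$. In particular, $|\nabla\mathcal L_1|$ is bounded on $B$ independently of $\eta$.

**Teeth.** Let $w_0(y)=3y^2-2y^3$. For large $L$, define a $C^{1,1}$ function $w$ of period $L+1/L$ by

$$w(x)=w_0(x/L)\ \text{ on }[0,L],\qquad w(x)=w_0(-Lx)\ \text{ on }[-1/L,0].$$

Each *well* of $w$, at height $0$, is joined to two *peaks*, at height $1$, by a long side and a short side. Call the long side *cheap* if $\kappa<0$, and the short side cheap if $\kappa>0$. The other side is *costly*.

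Number the wells consecutively in the cheap direction. Give each peak the number of the well whose cheap side leads to it. These numbers are called *levels*.

Consider (2) for the model loss $F(x)=w(x_1)+\frac12\sum_{l\ge2}x_l^2$. Its equilibria correspond to the wells and peaks.

**Lemma 3 (Ratchet).** *For $L$ large, the following holds for each of the $m$ pairs. There are $r_0>0$, times $T_0<T$, and numbers $0<A_e^-<A_e^+$ depending only on whether the equilibrium $e$ is a well or a peak. The balls of radius $2r_0$ around the equilibria are disjoint, and from every state within $2r_0$ of $e$:*

*(a) some control of action at most $A_e^-$, bounded uniformly in the state, leads at time $T_0$ within $r_0/4$ of the well of the next level;*

*(b) every trajectory on $[0,T]$ of action at most $A_e^+$ stays farther than $2r_0$ from all equilibria of lower level, and is within $r_0/4$ of some equilibrium at some time in $[T_0,T]$.*

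**Track.** Let $\Omega$ be $B$ minus the pits. Choose a smooth simple closed curve $\Gamma_0\subset\Omega$ that stays at distance at least $6\eta$ from $\partial\Omega$ and passes within $10\eta$ of every point of $\Omega$.

From now on, $C$ denotes constants independent of $\eta$ and of the integer $n$ below. The symbols $O(\cdot)$ and $\asymp$ refer to $n\to\infty$ with $\eta$ fixed.

**Lemma 4.** *For large even $n$, there are $\rho\asymp1/n$, a smooth simple closed curve $\Gamma(s)$ parametrized by arclength, and a smooth function $h(s)$ on it, such that:*

- *$\Gamma$ is within Hausdorff distance $2\eta$ of $\Gamma_0$;*
- *$\Gamma$ has a tubular neighborhood of radius $2\rho$;*
- *$|h-\mathcal L_1\circ\Gamma|\le C\eta$ and $|h'|=O(\rho^2)$.*

Choose $\ell\asymp\rho^{3/2}$ so that the length of $\Gamma$ is a multiple of $\ell(L+1/L)$. Let $d(\theta)$ be the distance to $\Gamma$, and $s(\theta)$ the parameter of the nearest point. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set

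$$\mathcal L_2=\big(1-\chi(d/\rho)\big)\mathcal L_1+\chi(d/\rho)\Big(h(s)+\tfrac12d^2+\ell^2w(s/\ell)\Big).$$

For large $n$, this modification does not meet the pits or their lips.

**Tameness.** Let $Z$ be the union of the pits and $\mathbb R^P\setminus B$. Near each component of $Z$, the function $\mathcal L_2$ is quadratic. So some semi-algebraic $C^2$ function $f$ agrees with $\mathcal L_2$ near $Z$.

Take a semi-algebraic $C^2$ cutoff $\zeta$ that vanishes on $Z$ and equals $1$ on the support of $\mathcal L_2-f$. Approximate $\mathcal L_2-f$ in $C^1(\bar B)$ by a polynomial $\pi$, so closely that

$$\mathcal L=f+\zeta\pi\quad\text{satisfies}\quad\|\mathcal L-\mathcal L_2\|_{C^1}\le\ell^2 .$$

This is the loss of Theorem 1. We choose first $\eta$ small, then $n$ large. Then $|\mathcal L-\mathcal J|\le\varepsilon/2+C\eta\le\varepsilon$, the gradient of $\mathcal L$ is globally Lipschitz, and

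$$|\nabla\mathcal L|\le C+C\frac{\eta}{\rho}\mathbf 1_{\{d\le\rho\}}\quad\text{on }B.\tag{6}$$

Lemmas 2–4 and Theorem 1 are proved in Appendix A.

## A Full proofs

### A.1 Proof of Lemma 2

Since $\alpha_i\beta_i\ne1$, the zero $-\alpha_i/\beta_i$ and the pole $-1/\beta_i^2$ of $\tau_i$ are distinct, and they determine the pair. So $\tau_i/\tau_j$ is a nonconstant rational function for $i\ne j$. With $f_i=\log\tau_i$, consider

$$G(z)=\frac1{|I|}\int_I\max_i\big(f_i(\lambda)-z_i\big)\,d\lambda+\frac1m\sum_iz_i,\qquad z\in\mathbb R^m.$$

This function is unchanged when a constant is added to all the $z_i$, and it is coercive modulo such constants. It therefore has a minimizer $z$.

Ties in the maximum occur at finitely many $\lambda$, so $G$ is differentiable. The equation $\nabla G(z)=0$ says that each index is the unique maximizer on a fraction $1/m$ of $I$.

Pick $\lambda_j$ where $j$ is the unique maximizer, and put $D_j=e^{z_j-f_j(\lambda_j)}$. For $i\neq j$,
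$$\log a_{ij}=z_j-f_j(\lambda_j)+f_i(\lambda_j)<z_i=\log a_{ii}.\qquad∎$$

### A.2 Proof of Lemma 3

The coordinates decouple, so in Steps 1–3 we consider only the first one, denoted $x$. In Steps 1 and 2, constants do not depend on $L$.

**Step 1: the costly side.** We claim that there is $\Delta>0$ such that, for large $L$, going from a well at rest to the peak on its costly side requires action more than $2\mu+\Delta$.

Suppose the action is at most $2\mu+\Delta$, with $\Delta\le1$. The energy $W$ starts at $0$ and ends at least at $2\mu$. By (4), $|p|\le C$ throughout, and
$$\int\big(\tfrac12|u-v|^2+Q\big)\le\Delta .$$
Take a time interval, of length $S$, during which $x$ crosses the middle third of the costly side upward without leaving it.

If $\kappa>0$, then $g\ge1/L$ on this interval, and $\dot x=\beta g-p-\beta(u-v)$. Integration gives $L/3\ge\beta S/L-C\sqrt{\Delta S}$, so $S\le CL^2$. Integrating $\kappa\dot x=-p-\beta\dot p$ then gives
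$$\kappa L/3\le C+C\sqrt{\Delta S}\le C+C\sqrt\Delta\,L.$$
This is impossible for $\Delta$ small and $L$ large.

If $\kappa<0$, then $L\le|g|\le2L$ on this interval. Hence $Q\ge L^2/C$ for large $L$, and $S\le C\Delta/L^2$. By (2),
$$\frac1{3L}\le\int|\dot x|\le CLS+C\sqrt S\le\frac{C(\Delta+\sqrt\Delta)}{L}.$$
This is impossible for $\Delta$ small.

**Step 2: the cheap side.** Let $y$ go from $0$ to $1$ according to $\mu\dot y=w_0'(y)+\delta$, where $\delta>0$. This takes time at most $\mu/\delta$. Therefore
$$\tfrac12\int(\mu\dot y+w_0'(y))^2=2\mu+\tfrac12\int\delta^2\le2\mu+\mu\delta/2.$$
Fix $\delta$ so that this is at most $2\mu+\Delta/4$.

If $\kappa<0$, realize $x(t)=Ly(t/L^2)$ through (3). The function $r=p+\kappa\dot x$ satisfies $\dot r=-r/\beta+\kappa\ddot x$, with $|r(0)|\le C/L$ and $|\ddot x|\le C/L^3$, during a time at most $CL^2$. So $\int r^2\to0$ as $L\to\infty$, while $u=r/\beta-(\mu\dot x+g)$.

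If $\kappa>0$, realize $x(t)=-y(L^2t)/L$. Then $|p|\le C/L$, the duration is at most $C/L^2$, and $u=p/\beta-(\mu\dot x+g)$.

In both cases, a change of variables shows that the peak is reached with action at most $2\mu+\Delta/4+o(1)$ as $L\to\infty$, and with $|p|\le C/L$. By holding and steering, the peak is reached at rest with action less than $2\mu+\Delta/3$ for large $L$. Fix one $L$ that works for all $m$ pairs.

**Step 3: starting from a peak at rest.** With arbitrarily small action, steer to a state at rest just beyond the peak. There $W<2\mu$. By (4), the free flow stays strictly between two consecutive peaks and converges to the well of the next level.

Now consider a trajectory of action $A$ from the peak to the position of the previous peak. Its final energy is at least its initial energy, so (4) gives $\int(g^2+p^2)\le CA$. It crosses a fixed interval on which $|g|$ is bounded below. This crossing lasts at most $CA$, and so covers a distance at most $CA$, by (2) and Cauchy–Schwarz. Hence $A\ge\Delta'$ for some $\Delta'>0$.

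**Step 4: conclusion.** Take $(A_e^-,A_e^+)=(2\mu+\Delta/2,\,2\mu+3\Delta/4)$ for wells, and $(\Delta'/4,\,\Delta'/2)$ for peaks. Take $r_0$ small enough that steering within distance $2r_0$ of an equilibrium costs less than $\min(\Delta,\Delta')/20$.

For (a), steer to $e$, apply Steps 2 and 3, and take $T_0$ large.

Suppose a trajectory in (b) came within $2r_0$ of an equilibrium of lower level. Steering at both ends would give a trajectory from $e$ that passes the position of the previous peak, contradicting Step 1 or Step 3.

Finally, (4) bounds $\int_0^T(|\nabla F|^2+|p|^2)$ independently of $T$. The integrand is bounded below outside the $r_0/4$-neighborhood of the equilibria. Taking $T$ large completes (b). ∎

### A.3 Proof of Lemma 4

Since $P\ge3$, we can thicken $\Gamma_0$ to a smooth embedding $\Phi:(\mathbb R/\mathbb Z)\times[0,1]^2\to\mathbb R^P$. We require $\Phi(t,0)=\Gamma_0(t)$ and cross-sections of diameter at most $\eta$.

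Fix a self-avoiding path through all vertices of an $n\times n$ grid of mesh $1/n$ in the square. Run through it in each layer $\{l/n\}\times[0,1]^2$, alternately forward and backward, and join consecutive layers by one edge. Since $n$ is even, the result is a simple closed lattice curve. Round its corners at scale $1/(10n)$, and let $\Gamma$ be its image under $\Phi$.

The curvature of $\Gamma$ is $O(n)$, and nonadjacent edges are at distance at least a constant times $1/n$. So $\Gamma$ has a tubular neighborhood of radius $2\rho\asymp1/n$.

Give $h$ the value $\mathcal L_1(\Gamma_0(l/n))$ at the beginning of layer $l$. Consecutive values differ by $O(1/n)$, while each layer has length $\asymp n$. Smooth monotone interpolation gives $|h'|=O(n^{-2})$. It also gives $|h-\mathcal L_1\circ\Gamma|\le C\eta$ for large $n$. ∎

### A.4 Reaching the target

Fix a pair $i$, and write $X^*=(\theta_i^*,0)$. Let $K\to\infty$ and put $\gamma=\gamma_K$. By Assumption 1, $\gamma_k/\gamma\to1$ uniformly for $k\in[K/2,2K]$. All probabilities in this subsection are conditional on the past at a stopping index, and concern time intervals within this range.

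We use Mogulskii's theorem [7, Section 5.1] in the following form. Suppose $\Lambda(y)=\log\mathbb Ee^{\langle y,\xi_0\rangle}$ is finite everywhere. Then the polygonal interpolations of $t\mapsto\gamma\sum_{k<t/\gamma}\xi_k$ on a bounded interval satisfy a large deviation principle in the uniform norm. The speed is $1/\gamma$. The rate is $\int\Lambda^*(\dot\phi)$ for absolutely continuous $\phi$ with $\phi(0)=0$, and $+\infty$ otherwise.

**Lemma 5.** *Given $U,\varepsilon_0>0$, there is $q_0$ with the following property for $q\ge q_0$. Fix a time horizon, a compact set of starting states, and $A,\delta>0$. For large $K$, uniformly in the starting state:*

*(a) for each control with $|u|\le U$ and action at most $A$, the iterates stay within $\delta$ of its trajectory with probability at least $e^{-(1+\varepsilon_0)A/\gamma}$;*

*(b) except with probability $e^{-(1-\varepsilon_0)A/\gamma}$, the iterates stay within $\delta$ of some trajectory of action at most $A$.*

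*Proof.* For every $q$, $\Lambda(y)\le|y|^2/2$, so $\Lambda^*(u)\ge|u|^2/2$. For large $q$, expanding $\log\cosh$ at $0$ gives $\Lambda^*(u)\le(1+\varepsilon_0/2)|u|^2/2$ on $\{|u|\le U\}$.

Mogulskii's theorem now gives both estimates for the distance between $\gamma\sum\xi_k$ and $\int u$. The lower bound is uniform in $u$, because the primitives of the controls form a precompact set.

The ratios $\gamma_k/\gamma$ are monotone and tend to $1$. By summation by parts and equicontinuity of these primitives, the same estimates hold for $\sum\gamma_k\xi_k$ on the time scale $\sum\gamma_k$. The noise in (1) is additive and the drift is Lipschitz, so the discrete Gronwall inequality transfers them to the iterates. ∎

Let $b=\max_{j\ne i}a_{ij}$, with $b=0$ if $m=1$.

**Lemma 6.** *There is $q_0$, depending only on the construction, with the following property for $q\ge q_0$. Fix $\delta>0$ and a compact set $\mathcal K$ of states. For large $K$ and from every state in $\mathcal K$, the iterates come within $\delta$ of $X^*$ in time at most $e^{\eta/\gamma}$, with probability at least $e^{-(b+C\eta)/\gamma}$. The constant $C$ does not depend on $\delta$ or $\mathcal K$.*

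*Proof.* Call $(\Gamma(\ell x),0)$ a *station* when $x$ is a critical point of $w$. Its *zone* is the ball of radius $r_0\ell$ around it. Stations inherit levels from $w$, counted along the lift of $\Gamma$ to $\mathbb R$.

**Step 1: short moves.** Consider a path in $B$ along which $\int(1+|\nabla\mathcal L|)\,ds\le C\eta$. Follow it at speed $1+|\nabla\mathcal L|$, starting with $|p|\le C$. By (3), $|p|$ increases by at most $C\eta$, and $|u|\le C(1+|\nabla\mathcal L|)$. So the action is at most $C\eta$.

This applies, in either direction, to the segment joining a point of $B$ within $C\eta$ of $\Gamma$ to its nearest point on $\Gamma$. Indeed, the part of this segment in $\{d\le\rho\}$ has length at most $\rho$, and we can use (6).

**Step 2: getting to the track.** By (4), the free flow from $\mathcal K$ makes $|p|+|\nabla\mathcal L|$ as small as we wish within a bounded time. At that moment, either $\theta\in\Omega$ or the state is near some $(\theta_j^*,0)$. If $j=i$, the free flow converges to $X^*$, and Lemma 5(a) proves the claim.

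Suppose $j\ne i$. Steer to $(\theta_j^*,0)$, and use (5) to reach the rim of pit $j$, with total action at most $a_{ij}+\eta$. On first reaching the rim, (4) gives $\mu|p|^2/|\kappa|\le c+1$. Move radially outward by $2\eta$, which is a short move, and then let the flow run freely.

Since $W$ now decreases and $|\mathcal L-\mathcal J|\le\varepsilon$, we have $|p|\le p_{\max}$ from then on. The bound $p_{\max}$ depends on neither $H$ nor $\eta$, and can be taken common to all pairs. We fix
$$H=2+2\max_l\lambda_lR_l+p_{\max}/\min_l\beta_l .$$
On each sphere $|\theta-\theta_l^*|=R_l+\eta$, the radial derivative of $\mathcal L$ is then less than $-p_{\max}/\beta$. So the velocity $p-\beta\nabla\mathcal L$ points outward there, and the free flow enters no pit. Within a bounded time it reaches a state with $\theta\in\Omega$ and $|p|\le\eta$.

From such a state, make a short move to $\Gamma$, and another along $\Gamma$ to the position of a station. Keep $\theta$ there until $|p|\le r_0\ell/2$. Since $|\nabla\mathcal L|=O(\ell)$ at that position, this costs at most $C\eta^2+O(\ell^2\log(1/\ell))\le C\eta$.

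The whole control has bounded duration and action at most $b+C\eta$. Take $\varepsilon_0\le\eta/c$. By Lemma 5(a), a zone is reached in bounded time with probability at least $e^{-(b+C\eta)/\gamma}$.

**Step 3: riding the track.** Near the station $\Gamma(\ell x^0)$, write $\theta=\Gamma(\ell x^0)+\ell\,\mathsf Rx$, where $\mathsf R$ is orthogonal with first column $\Gamma'(\ell x^0)$. For bounded $x$,
$$s(\theta)=\ell(x^0+x_1)+O(\ell^2/\rho),\qquad\nabla s=\mathsf Re_1+O(\ell/\rho),\qquad\nabla(d^2/2)=\theta-\Gamma(s(\theta)).$$
Consequently,
$$\ell^{-1}\mathsf R^{\top}\nabla\mathcal L(\theta)=\nabla F(x^0e_1+x)+O(\ell/\rho+\rho^2/\ell).$$
The error tends to $0$ because $\ell\asymp\rho^{3/2}$. In these coordinates, nearby stations converge to the equilibria of the model.

Dividing $p$ and $u$ by $\ell$, and rotating them, preserves (2) and divides actions by $\ell^2$. By Gronwall's inequality on $[0,T]$, Lemma 3 therefore holds for $\mathcal L$ when $n$ is large, for starting states in a zone. The actions become $\ell^2A_e^\pm$. The distances $r_0/4$ and $2r_0$ in its conclusions become $r_0\ell/2$ and $3r_0\ell/2$. All these trajectories stay within $C\ell$ of their starting point.

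An *excursion* of the algorithm starts in a zone, runs for time $T_0$, and then stops as soon as it is in a zone. It *fails* if it lasts longer than $T+1$, moves farther than $(C+1)\ell$, or ends at a lower level. It *succeeds* if it ends at a higher level without failing. By Lemma 5, from the zone of a station $e$,
$$\mathbb P(\text{success})\ge e^{-(1+\varepsilon_0)\ell^2A_e^-/\gamma},\qquad\mathbb P(\text{failure})\le e^{-(1-\varepsilon_0)\ell^2A_e^+/\gamma}.$$

Choose $\varepsilon_0$ so that $(1+\varepsilon_0)A_e^-<(1-\varepsilon_0)A_e^+$ for both types of station. The ratio of the failure probability to the success probability then tends to $0$ uniformly. Summing over successive excursions, the probability of a failure before the next success tends to $0$. With $A=\max_eA_e^+$, the probability that neither occurs in $e^{\ell^2A/\gamma}$ excursions also tends to $0$.

The number of stations does not depend on $K$, and $\ell^2A<\eta/2$ for large $n$. Hence, with probability tending to $1$, the iterates go once around the track in time at most $\frac12e^{\eta/\gamma}$. They advance by at most $C\ell$ per excursion, so they visit a zone within $C\ell$ of any prescribed point of $\Gamma$.

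**Step 4: entering pit $i$.** Fix $\theta^\circ$ with $|\theta^\circ-\theta_i^*|=R_i-\eta$. It lies within $C\eta$ of $\Gamma$. Ride the track until within $C\ell$ of its nearest point on $\Gamma$. Short moves then lead to $\theta^\circ$, with action at most $C\eta$ and with $|p|\le C\eta$.

The loss at $\theta^\circ$ is lower than on the rim by at least $\lambda_iR_i\eta/2$, whereas $|p|^2\le C\eta^2$. For small $\eta$, the energy is therefore too low to reach the rim, and the free flow converges to $X^*$. By Lemma 5(a), this step has probability at least $e^{-C\eta/\gamma}$.

Multiplying the probabilities of Steps 2–4 proves the estimate. Changing $\delta$ or $\mathcal K$ only changes the durations of free flows. All controls are thus bounded by a number $U$ that depends only on the construction. Together with $\varepsilon_0$, it determines $q_0$, which we take common to the $m$ pairs. ∎

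### A.5 Proof of Theorem 1

Let $a=(b+a_{ii})/2$, so that $b<a<a_{ii}<c$. We take $\eta$ small enough that $b+(C+1)\eta<a$ for every pair, where $C$ is the constant of Lemma 6.

Call *window* the last $e^{a/\gamma}$ units of time before index $K$. By Assumption 1, it contains at most $K^{a/c+o(1)}$ indices. So it lies in $[3K/4,K]$ for large $K$.

We will use that $\Lambda(y)\le|y|^2/2$. It implies that any deterministic linear combination of the $\xi_k$ is sub-Gaussian, with its own covariance as variance proxy.

**Confinement.** Let
$$M_\lambda=\begin{pmatrix}-\beta\lambda&1\\ \kappa\lambda&-\alpha\end{pmatrix},\qquad\sigma=\begin{pmatrix}-\beta\\ \kappa\end{pmatrix},$$
acting on each pair of coordinates of $(\theta,p)$. The matrix $M_\lambda$ is stable. So in a suitable Euclidean norm, $\|\mathrm{Id}+tM_\lambda\|\le1-c_2t$ for some $c_2>0$ and all small $t>0$.

Define $G_0=0$ and $G_{k+1}=(\mathrm{Id}+\gamma_kM_1)G_k+\gamma_k\sigma\xi_k$. Since $\nabla\mathcal L(\theta)-\theta$ is bounded, $X_k-G_k$ is bounded by a deterministic constant. For $q<\infty$, so is $G_k$. This argument only needs $\gamma_k\to0$, and it proves the boundedness stated in Remark (b).

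For large $k$,
$$\mathbb E\|G_{k+1}\|^2\le(1-c_2\gamma_k)\,\mathbb E\|G_k\|^2+C\gamma_k^2.$$
Iterating from index $K/2$ gives $\mathbb E\|G_k\|^2\le C\gamma$ in the window. The window has at most $1+e^{a/\gamma}/\gamma$ indices. A union bound shows that, for a sufficiently large fixed compact set $\mathcal K$, the state stays in $\mathcal K$ throughout the window with probability tending to $1$.

**Arrival.** Fix a small $\delta>0$. Split the window into at least $\frac12e^{(a-\eta)/\gamma}$ intervals of duration at least $e^{\eta/\gamma}$. By Lemma 6, the probability of staying in $\mathcal K$ without ever coming within $\delta$ of $X^*$ is at most
$$\exp\Big(-\tfrac12e^{(a-b-(C+1)\eta)/\gamma}\Big),$$
which tends to $0$.

**Staying.** Condition on the first such visit. Until it leaves pit $i$, the sequence $X_k-X^*$ coincides with the solution of
$$Y_{k+1}=(\mathrm{Id}+\gamma_kM_{\lambda_i})Y_k+\gamma_k\sigma\xi_k.\tag{7}$$
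The mean of $Y_k$ has norm at most $C\delta$. Let $\Sigma_\delta$ solve
$$M_{\lambda_i}\Sigma_\delta+\Sigma_\delta M_{\lambda_i}^\top+\sigma\sigma^\top+\delta\,\mathrm{Id}=0.$$
Since $\gamma_k/\gamma\to1$, for large $K$ we have
$$(\mathrm{Id}+\gamma_kM_{\lambda_i})\,\gamma\Sigma_\delta\,(\mathrm{Id}+\gamma_kM_{\lambda_i})^\top+\gamma_k^2\sigma\sigma^\top\preceq\gamma\Sigma_\delta .$$
By induction, each coordinate pair of $Y_k$ has covariance at most $\gamma\Sigma_\delta$. Different coordinate pairs are independent.

As $\delta\to0$, the $\theta\theta$ entry of $\Sigma_\delta$ tends to $V(\lambda_i)$. By (5), $R_i^2/(2V(\lambda_i))=a_{ii}$. Fix $a'\in(a,a_{ii})$, and apply the sub-Gaussian tail bound on a fine net of directions. For $\delta$ small and $K$ large, the $\theta$ component of $Y_k$ has norm at least $R_i$ with probability at most $e^{-a'/\gamma}$.

A union bound over the window shows that the iterates stay in pit $i$ until index $K$ with probability tending to $1$. The covariance of $Y_K$ tends to $0$, so
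$$\mathbb P\big(|X_K-X^*|>(C+1)\delta\big)\to0.$$
Since $\delta$ is arbitrarily small, $X_K\to X^*$ in probability. This proves (i).

**Switching the stepsizes.** Now let $\gamma_k=(k+1)^{-1/2}$ for $k\ge K$. By the above, $|X_K-X^*|\le\delta$ with probability tending to $1$. Restart (7) from $Y_K=X_K-X^*$.

The conditional mean of $Y_k$ stays below $C\delta$ in norm, and tends to $0$ because $\sum\gamma_k=\infty$. Its covariance is at most $C\gamma_k\,\mathrm{Id}$ by induction, because $\gamma_k/\gamma_{k+1}-1=o(\gamma_k)$. Thus the probability that its centered part exceeds $k^{-1/8}$ for some $k\ge K$ is at most
$$\sum_{k\ge K}Ce^{-k^{1/4}/C},$$
which tends to $0$ as $K\to\infty$. Outside this event, and for $\delta$ small and $K$ large, the iterates never leave pit $i$ and converge to $X^*$. This proves (ii). ∎
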